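# Proportional Response under Arbitrary Buyer Participation: Exponential Slowdown and the PR-SUM Family

Claude

*Autonomous unpublished manuscript*

## Abstract

Proportional response (PR) converges at rate $O(1/T)$ in linear Fisher markets when all buyers update together. Kolumbus, Levy and Nisan proved that it still converges when an adversary selects the active buyers, and left the rate open. We show that there is no polynomial rate. With $n$ buyers, 32 goods and polynomially bounded data, PR can need $2^{\Omega(n)}$ rounds to reach error $\Theta(1/n)$, although no buyer is absent twice in a row. With a larger constant number of goods, the same holds at 99% attendance. For every fixed number of goods, we prove a corresponding upper bound of $2^{\mathrm{poly}(n)}$ rounds. We then adapt the snapshot technique of the federated learning method FedSUM-CR, so that a returning buyer responds to the average log-price over her absence. This restores the $O(1/T)$ rate for the time-averaged error, with a constant proportional to the budget-weighted mean delay.

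## 1 Introduction

A Fisher market allocates divisible goods among buyers with fixed budgets. Proportional response is one of the simplest processes that find its equilibrium: each buyer splits her budget in proportion to the utility that each good has just given her (Wu and Zhang, 2007; Zhang, 2011). The rule has no step size, and its error after $T$ synchronous rounds is $O(1/T)$ (Birnbaum et al., 2011).

A first difficulty with this account is **buyer participation**. Independent buyers do not revise their bids at the same moments, and the bid of an absent buyer stays in the market. Kolumbus et al. (2023) proved that prices converge nonetheless, provided every buyer updates at least once in every $\tau$ rounds.

A second difficulty is **speed**. Cheung et al. (2018, Section 10) asked whether asynchronous PR converges quickly. The proof of Kolumbus et al. uses compactness and gives no bound, and they list the rate as their second open problem.

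We approach this question through the FedSUM family of You and Pu (2025). Their server keeps a running sum of every client's latest contribution, just as a price is the sum of every buyer's latest bid. A returning FedSUM client uses the latest value of the sum. A returning FedSUM-CR client uses its average over her absence, recovered from two snapshots. You and Pu obtain the same rate for both choices. In a market, we show that the two choices are exponentially far apart.

### 1.1 Main Results and Contributions

- **Exponential Slowdown of PR:** For every fixed $s\ge2$, PR can need $2^{\Omega(n)}$ rounds even if each buyer misses at most one of any $s$ consecutive rounds. Its worst-case error after $T$ rounds is therefore $\Omega(1/\log T)$.
- **Explicit Upper Bounds for PR:** We give a bound for every market and every schedule with bounded absences. For a fixed number of goods it is singly exponential, like the lower bound. For cyclic and reshuffled schedules we give a polynomial bound.
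- **PR-SUM Family of Dynamics:** If each seller publishes the running sum of its log-prices, buyers can keep the total error over all rounds bounded. The bound is linear in the budget-weighted mean delay. A second version needs no knowledge of the delays and loses a logarithmic factor.

### 1.2 Related Works

**Participation patterns in market dynamics.** Birnbaum et al. (2011) identified synchronous PR with mirror descent on the convex program of Shmyrev (2009). Nan et al. (2023) obtained an expected rate of order $n/T$ when one uniformly random buyer updates per round. To our knowledge, no rate has been published for adversarial activation. Asynchronous tâtonnement has been analyzed for classes of utilities that exclude linear ones (Cole and Fleischer, 2008; Cheung et al., 2012; Cheung and Cole, 2018). That literature already uses demand averaged since a seller's previous update.

**Techniques.** Cycles with geometrically growing phases go back to Shapley's (1964) example for fictitious play. Panageas et al. (2023) proved exponential lower bounds for fictitious play in potential games. In our setting the potential is convex and the synchronous process is fast, so the schedule alone causes the slowdown. Our analysis of PR-SUM combines the entropy argument of Zhang (2011) with a batching inequality of the kind used in prediction of packs (Adamskiy et al., 2019). Mixing with the initial bid is a form of the fixed-share update of Herbster and Warmuth (1998).

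### 1.3 Problem Setup

There are $n$ buyers and $m\ge2$ goods in unit supply. Buyer $i$ has budget $B_i>0$ and valuations $v_{ij}\ge0$. Bids $b_{ij}\ge0$ with $\sum_jb_{ij}=B_i$ determine prices, allocations and utilities:

$$p_j=\sum_i b_{ij},\qquad x_{ij}=\frac{b_{ij}}{p_j},\qquad u_i=\sum_jv_{ij}x_{ij}.$$

**Assumption 1.1 (Normalization).** We have $\sum_iB_i=1$ and $\sum_jv_{ij}=1$. Every good is valued by some buyer.

**Assumption 1.2 (Positive Start).** We have $b^{(0)}_{ij}>0$ exactly when $v_{ij}>0$.

Sums over pairs $(i,j)$ are restricted to $v_{ij}>0$. We measure the size of the data by

$$\mu=\min_{v_{ij}>0}\min\{b^{(0)}_{ij},\,B_iv_{ij}\},\qquad H=\log(1/\mu).$$

In round $t$, the buyers in a set $\mathcal S_t$ are active and the others keep their bids. Under **PR**, an active buyer sets

$$b_{ij}^{(t+1)}=b_{ij}^{(t)}\rho_{ij}^{(t)},\qquad \rho_{ij}=\frac{B_iv_{ij}}{p_ju_i}. \tag{1}$$

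Bids $b^*$ form an equilibrium if $v_{ij}/p_j^*\le u_i^*/B_i$, with equality when $b^*_{ij}>0$. Equilibria exist, $p^*$ and $u^*$ are unique, and equilibrium allocations maximize $\sum_iB_i\log u_i$ (Eisenberg and Gale, 1959). We define the Nash welfare gap and the error by

$$W=\sum_iB_i\log\frac{u_i^*}{u_i},\qquad \mathcal E=\max\Big\{W,\ \tfrac12\|p-p^*\|_1^2\Big\}.$$

## 2 Arbitrary Buyer Participation in Fisher Markets

### 2.1 Participation Patterns

**Case 1: Full Participation.** Every buyer is active in every round.

**Case 2: Cyclic or Reshuffled Participation.** Time is divided into epochs of at most $\ell$ rounds. Each buyer is active exactly once per epoch, in an order that may change between epochs.

**Case 3: Almost Full Participation.** For some $s\ge2$, each buyer misses at most one of any $s$ consecutive rounds.

**Case 4: Bounded Absence.** Each buyer is active at least once in any $\tau$ consecutive rounds. This is the model of Kolumbus et al. (2023).

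### 2.2 Arbitrary Participation and Two Delay Metrics

Following You and Pu (2025), let $a_{i,t}$ be the **last-selection time** of buyer $i$ up to round $t$, or $-1$ if there is none. Let $\tau_i=\sup_t\,(t-a_{i,t-1})$ over the rounds under consideration. This is the longest time for which one of her bids stands. The **maximum delay** and the **average delay** are

$$\tau_{\max}=\max_i\tau_i,\qquad \tau_{\rm avg}=\sum_iB_i\tau_i.$$

In Cases 1 to 4, $\tau_{\max}$ is at most $1$, $2\ell$, $2$ and $\tau$, respectively. Our average is taken over buyers, whereas that of You and Pu is taken over rounds.

## 3 The PR-SUM Family

### 3.1 PR-SUM-B: Responding to the Average Price

Seller $j$ keeps its price and the index $y_j^{(t)}=\sum_{r\le t}\log p_j^{(r)}$, with $y_j^{(-1)}=0$. A buyer last active in round $a$ remembers $y^{(a)}$. When she returns in round $t$, the quotient

$$\frac{y_j^{(t)}-y_j^{(a)}}{t-a}$$

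is the average log-price over exactly the rounds in which her current bid has stood. This is the snapshot technique of FedSUM-CR. She responds to this average with step size $(t-a)/\tau_i$, and sends the sellers only the change in her bids. In Case 1, PR-SUM-B coincides with PR.

### 3.2 PR-SUM: Removing Knowledge of the Delays

PR-SUM replaces $\tau_i$ by the longest gap that the buyer has experienced so far. It also mixes in a vanishing share of her initial bid, which limits the cost of an unexpectedly long absence.

**Algorithm 1: PR-SUM-B and PR-SUM**

Start with $y=z_i=0$, $a_i=-1$ and $k_i=0$. Set $w_i=\tau_i$ for PR-SUM-B and $w_i=1$ for PR-SUM. In round $t$, each seller adds $\log p_j$ to $y_j$. Then each $i\in\mathcal S_t$ does the following.

1. Set $h=t-a_i$ and $w_i\leftarrow\max\{w_i,h\}$.
2. Compute $\tilde b_{ij}\propto b_{ij}\exp\big((h\log v_{ij}-y_j+z_{ij})/w_i\big)$, scaled to sum to $B_i$.
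3. Set $b_i'=(1-\gamma)\tilde b_i+\gamma b_i^{(0)}$, where $\gamma=0$ for PR-SUM-B and $\gamma=(k_i+2)^{-2}$ for PR-SUM.
4. Send $b'_{ij}-b_{ij}$ to seller $j$, who adds it to $p_j$.
5. Store $b_i\leftarrow b_i'$, $z_i\leftarrow y$, $a_i\leftarrow t$ and $k_i\leftarrow k_i+1$.

## 4 Convergence Results

We begin with the unmodified rule.

**Theorem 4.1 (Lower bound for PR).** For every integer $s\ge2$ there is $c>0$ with the following property. For all large $n$, there are a market with $n$ buyers and $16s$ goods, initial bids with $\mu\ge n^{-1/c}$, and a Case 3 schedule under which PR satisfies

$$W^{(t)}\ge \frac cn\qquad\text{for all }t\le2^{cn}.$$

The same conclusion holds with three goods and a schedule with $\tau_{\max}\le20$.

**Theorem 4.2 (Upper bounds for PR).** Let $\varepsilon\in(0,1]$ and $L=\log\frac1{\mu\varepsilon}$.

(a) Under any schedule with $\tau_{\max}<\infty$, PR satisfies $\mathcal E^{(t)}\le\varepsilon$ for all

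$$t\ge\Big(\frac{31\,\tau_{\max}L}{\varepsilon}\Big)^{J},\qquad\text{where } J=\Big\lceil\frac{160\,H\,Q^{2m}}{\mu^2\varepsilon^2}\Big\rceil,\quad Q=12(mn)^m.$$

(b) In Case 2, PR satisfies $\mathcal E\le\varepsilon$ once $\varepsilon^{-1}\big(4H+8\mu^{-2}\log(2H/\varepsilon)\big)$ epochs are complete.

**Corollary 4.3.** Fix $m\ge32$ and $\tau\ge2$, or $m\ge3$ and $\tau\ge20$. Fix a sufficiently large constant $a$. Over instances with $\mu\ge n^{-a}$ and $\tau_{\max}\le\tau$, the worst-case number of rounds that PR needs to reach error $n^{-2}$ lies between $2^{\Omega(n)}$ and $2^{n^{O(1)}}$.

For the PR-SUM family we bound $\Gamma=\mathrm{KL}(p^*\|p)+W$. Pinsker's inequality gives $\Gamma\ge\mathcal E$.

**Theorem 4.4 (The PR-SUM family).** For every market, schedule and $T\ge1$,

$$\text{PR-SUM-B:}\qquad\sum_{t<T}\Gamma^{(t)}\le\sum_i\tau_i\,\mathrm{KL}(b_i^*\|b_i^{(0)})\le\tau_{\rm avg}H,$$

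$$\text{PR-SUM:}\qquad\sum_{t<T}\Gamma^{(t)}\le\tau_{\rm avg}\big(H+\log(2T^2)\big).$$

**Remark 4.1.** Take $s=2$ and $n=\Theta(\log T)$ in Theorem 4.1. PR then has error $\Omega(1/\log T)$ in every round up to $T$. With the same market, initial bids and schedule, PR-SUM-B has average error $O(\log\log T/T)$.

**Remark 4.2.** The lower bound does not depend on ties. For a fixed schedule and horizon, $W^{(t)}$ is continuous in the positive valuations. The theorem therefore also holds for generic markets in the sense of Kolumbus et al. (2023).

**Remark 4.3.** The first inequality of Theorem 4.4 is optimal for every delay profile. Let the buyers value disjoint sets of goods, and first activate buyer $i$ in round $\tau_i-1$. Under any rule, she contributes $\mathrm{KL}(b_i^*\|b_i^{(0)})$ to $\Gamma$ in each of the first $\tau_i$ rounds. A barrier that waits for all buyers would also restore a $1/T$ rate, but with $\tau_{\max}$ in place of $\tau_{\rm avg}$.

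**Table 1:** Rounds until some iterate has error at most $\varepsilon$. The exponential entries are in the regimes of Theorem 4.1 and Corollary 4.3.

| Pattern | PR | PR-SUM-B | Earlier result for PR |
|---|---|---|---|
| Case 1 | $O(H/\varepsilon)$ | $O(H/\varepsilon)$ | This rate (Birnbaum et al., 2011) |
| Case 2 | $\tilde O(\ell/(\mu^2\varepsilon))$ | $O(\ell H/\varepsilon)$ | Convergence (Kolumbus et al., 2023) |
| Case 3 | at least $2^{\Omega(n)}$ | $O(H/\varepsilon)$ | Convergence (Kolumbus et al., 2023) |
| Case 4 | $2^{n^{\Theta(1)}}$ | $O(\tau_{\rm avg}H/\varepsilon)$ | Convergence (Kolumbus et al., 2023) |

## 5 Conclusion

Under adversarial activation, PR converges but can take exponential time, however small the permitted fraction of missed rounds. Responding to the average price over each absence removes the slowdown, at the cost of one more published number per good.

We have not determined the polynomial in the exponent of Corollary 4.3, and our upper bound is doubly exponential in the number of goods. The lower bound also uses chosen initial bids of inverse-polynomial size. We do not know whether it holds from uniform bids.

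# Appendix

Appendix A collects basic estimates. Appendices B, C and D prove Theorems 4.1, 4.2 and 4.4, respectively.

## A Notations and Preliminary Results

Let $g_{ij}=\log(v_{ij}/p_j)$. Shmyrev's potential is $\varphi(b)=-\sum b_{ij}g_{ij}$, and its gap is $G=\varphi(b)-\varphi(b^*)$. The facts about $\varphi$ below are essentially known (Birnbaum et al., 2011; Kolumbus et al., 2023).

**Lemma A.1.** Along any PR trajectory:

(a) $p_j\ge\mu$ and $|g_{ij}|\le H$. In particular, $\mu\le1/m\le1/2$.

(b) $\mathcal E\le G\le\sum(b^*_{ij}-b_{ij})g_{ij}\le2H$.

(c) If one round takes $b$ to $b'$, then $\varphi(b)-\varphi(b')\ge\mathrm{KL}(b\|b')$.

*Proof.* (a) Initially $p_j\ge\mu$. An active buyer bids $B_iv_{ij}x_{ij}/u_i\ge\mu x_{ij}$, because $u_i\le1$. An inactive buyer bids $p_jx_{ij}\ge\mu x_{ij}$ by induction. Summing over $i$ gives $p_j'\ge\mu$. Both $v_{ij}$ and $p_j$ thus lie in $[\mu,1]$.

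For the other parts, direct substitution gives, for any two bid profiles,

$$\varphi(b')-\varphi(b)=-\sum(b'_{ij}-b_{ij})g_{ij}(b)+\mathrm{KL}(p'\|p). \tag{2}$$

(b) Taking $b'=b^*$ and using (a) gives the upper bounds. Expanding (2) around $b^*$ gives $G\ge\mathrm{KL}(p\|p^*)\ge\frac12\|p-p^*\|_1^2$, since $b_i^*$ is supported on maximizers of $g_{ij}(b^*)$. Jensen's inequality gives $-\varphi(b)\le\sum_iB_i\log(u_i/B_i)$, with equality at $b^*$. Hence $G\ge W$.

(c) For an active buyer, $g_{ij}-\log(b'_{ij}/b_{ij})$ does not depend on $j$. The sum in (2) therefore equals $\mathrm{KL}(b'\|b)+\mathrm{KL}(b\|b')$. The log-sum inequality gives $\mathrm{KL}(p'\|p)\le\mathrm{KL}(b'\|b)$. ∎

## B Lower Bound for PR

We make prices go around a small cycle. Most buyers value two goods and spend almost everything on the one that is worse on average. The better good is still the worse buy during part of the cycle, and a buyer activated slightly more often during that part never moves to it. Releasing a constant number of buyers advances the cycle by one step, and each step lasts a constant factor longer than the previous one.

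### B.1 Price Cycles

Let $\mathbf 1_j$ be the $j$-th unit vector, and let $\alpha^{\pm}=\max\{\pm\alpha,0\}$.

**Definition B.1.** Let $\kappa\in(0,1)$. A *$\kappa$-wheel* consists of zero-sum vectors $d^k\in\mathbb R^m$ and nonempty finite sets $E_k$ of arcs, both periodic in $k\in\mathbb Z$ with period $\Pi$. Each arc $e=(j\to l)$ has a mass $f_e>0$ and a bonus $\theta_e>0$. Its *advantage* at step $h$ is $\alpha_e(h)=\theta_e+d_j^h-d_l^h$. For every $k$ we require:

- **(W1)** $\sum_{e=(j\to l)\in E_k}f_e(\mathbf 1_l-\mathbf 1_j)=d^k-d^{k-1}$.
- **(W2)** For $e\in E_k$, no $\alpha_e(h)$ is zero, and all nonempty sums $\sum_{h=k}^{k'}\alpha_e(h)$ and $\sum_{h=k'}^{k-1}\alpha_e(h)$ are positive.
- **(W3)** For $e\in E_k$, we have $\kappa\sum_{h=1}^{\Pi}\alpha_e(h)^+<\sum_{h=1}^{\Pi}\alpha_e(h)^-$.

**Lemma B.2.** There is a $\frac1{20}$-wheel on three goods.

*Proof.* Let $d^0,\dots,d^5$ be

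$$(1,0,-1),\ (0,1,-1),\ (-1,1,0),\ (-1,0,1),\ (0,-1,1),\ (1,-1,0).$$

Each step is a single arc of mass 1, to which we give bonus $1.51$. For the arc in $E_k$, the advantages at steps $k,\dots,k+5$ are

$$0.51,\ -0.49,\ 0.51,\ 2.51,\ 3.51,\ 2.51.$$

This gives (W2). Condition (W3) reads $9.55/20<0.49$. ∎

**Lemma B.3.** For $s\ge2$, there is a $(1-1/s)$-wheel on $m=16s$ goods.

*Proof.* Index the goods by $0,\dots,m-1$. Let $\Pi=2m$ and

$$d_j^h=(-1)^h\cos\frac{\pi(2j+h)}m.$$

These vectors have zero sum, and consecutive ones differ.

For a given $k$, join distinct goods $j,l$ when $j+l+k\equiv0$ or $1\pmod m$. This graph is connected, because consecutive terms of $j,\ -k-j,\ j+1$ are equal or adjacent modulo $m$. Hence $d^k-d^{k-1}$ is a positive combination of vectors $\mathbf 1_l-\mathbf 1_j$ over some oriented edges. This defines $E_k$ and the masses, and gives (W1).

For $e=(j\to l)\in E_k$, put $A_e=2|\sin(\pi(j-l)/m)|$ and $\theta_e=4A_e/m$. Then

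$$\alpha_e(h)=A_e\Big(\frac4m+c_h\Big),\qquad c_h=\pm(-1)^h\sin\frac{\pi(j+l+h)}m,$$

where the sign does not depend on $h$. Each $|c_h|$ is either at most $\pi/m$ or at least $\sin(2\pi/m)>4/m$. So $\alpha_e(h)\ne0$.

The numbers $|c_{k-1}|$, $|c_k|$ and $|c_h+c_{h+1}|$ are all at most $\pi/m$. By pairing terms, a sum of $q$ consecutive $c_h$ that starts at $k$ or ends at $k-1$ has absolute value at most $q\pi/m<4q/m$. This proves (W2).

Since $m$ is even, $c_{h+m}=-c_h$. Over one period we therefore have $\sum\alpha_e=8A_e$ and

$$\sum\alpha_e^+\ge A_e\sum_{h=0}^{m-1}\sin\frac{\pi h}m=A_e\cot\frac{\pi}{32s}>8sA_e.$$

Thus $\sum\alpha_e^-=\sum\alpha_e^+-8A_e>(1-1/s)\sum\alpha_e^+$, which is (W3). ∎

### B.2 From a Price Cycle to a Slow Trajectory

Fix integers $1\le s'<s$ and divide time into *frames* of $s$ rounds. A buyer has a *full* frame if she is active throughout it, and a *short* frame if she is active only in its last $s'$ rounds.

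**Lemma B.4.** Suppose an $(s'/s)$-wheel on $m$ goods exists. Then there is $c>0$ such that, for all large $n$, some instance with $n$ buyers, $m$ goods and $\mu\ge n^{-1/c}$ has a schedule of full and short frames under which $W^{(t)}\ge c/n$ for all $t\le2^{cn}$.

*Proof.* Put $\kappa=s'/s$ and let $N$ be large. Constants depend only on the wheel, $s$ and $s'$. Rescaling money or a buyer's valuations does not affect PR, so we normalize only in the last step.

**Step 1: The market.** For $k=1,\dots,2N\Pi$, *group $k$* contains one *mover* for each arc $e=(j\to l)\in E_k$. She has budget $f_e$. She values her source $j$ at $1$, her destination $l$ at $\exp(\theta_e/P)$, and nothing else.

Each good also has one buyer who values only that good. These buyers' budgets are chosen so that $p_j=P+d_j^0$ when all movers spend everything on their sources. We take $P$ to be a sufficiently large constant multiple of $N$, so that these budgets are at least 1. The total money is $mP$. Splitting one single-good buyer into $O(1)$ equal buyers realizes every large $n$, with $N=\Theta(n)$.

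A mover's state is $Z=P\log(b_l/b_j)$. By (1), an activation changes it by

$$\Delta Z=\theta_e+P\log(p_j/p_l). \tag{3}$$

**Step 2: Phases and the invariant.** Time is divided into

$$\text{rest }0,\ \text{switch }1,\ \text{rest }1,\ \dots,\ \text{switch }N\Pi,\ \text{rest }N\Pi.$$

Each switch lasts $M$ rounds, where $s$ divides $M$. Rest $h$ lasts $R_h=s\lceil Rr^h\rceil$ rounds. We choose $r>1$ in Step 3, and then $M$ and $R$ in Step 5. After the last rest, everyone is always active.

Group $k$ is *waiting* before switch $k$ and *finished* after it. With $\Lambda=2P\log N$, we maintain the invariant

$$Z\le-\Lambda\ \text{ for waiting movers},\qquad Z\ge\Lambda\ \text{ for finished movers}. \tag{4}$$

We prove (4) by induction on time, so its consequences may be used in all earlier rounds.

Under (4), the total spent by waiting movers on destinations and by finished movers on sources is $O(N\cdot N^{-2})$. By (W1), prices in rest $h$ are $p_j=P+d_j^h+O(1/N)$. Equation (3) then gives

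$$\Delta Z=\alpha_e(h)+O(1/N)\qquad\text{in rest }h. \tag{5}$$

In switch $k$, let $\lambda_e$ be the fraction that mover $e$ of group $k$ spends on her source. Put $\xi=\sum_{e\in E_k}f_e\lambda_e(\mathbf 1_l-\mathbf 1_j)$. Then $p_j=P+d_j^k-\xi_j+O(1/N)$, so every active mover has

$$\Delta Z=\alpha_e(k)+\langle\mathbf 1_l-\mathbf 1_j,\xi\rangle+O(1/N)\qquad\text{in switch }k. \tag{6}$$

In particular, one constant $A$ bounds all $|\Delta Z|$ and all $|\alpha_e(h)|$.

**Step 3: Target paths.** By (W3), there are constants $\kappa<w_-<w_+<1$ such that, for every arc,

$$\beta_e(h)=w_-\alpha_e(h)^+-w_+\alpha_e(h)^-$$

has negative sum over a period. Let $h_e$ be the last maximizer of $\sum_{0\le h'<h}\beta_e(h')$ over $h\ge0$. Then $h_e<\Pi$, and every nonempty sum of consecutive $\beta_e(h)$ starting at $h_e$ is negative.

Choose $r$ close enough to 1 that, for large $R$, any $\Pi$ consecutive $R_h$ are nearly equal. The strict inequalities just obtained, and those of (W2), then survive weighting by $R_h$ for sums of at most $\Pi$ terms. Longer sums split into full periods and one shorter sum of the same type. Hence there is a constant $c'>0$ such that, for $e\in E_k$,

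$$\sum_{h=k}^{k'}\alpha_e(h)R_h\ge c'\sum_{h=k}^{k'}R_h,\qquad \sum_{h=k'}^{k-1}\alpha_e(h)R_h\ge c'R,\qquad \sum_{h=h_e}^{k'}\beta_e(h)R_h\le0, \tag{7}$$

for all nonempty ranges of nonnegative indices.

For mover $e$ of group $k$ and $0\le h\le k$, define

$$U_h=-w_+\sum_{h'=h}^{k-1}\alpha_e(h')R_{h'},\qquad V_h=-C_0R+\sum_{h'=0}^{h-1}\beta_e(h')R_{h'},\qquad Y_h=\max\{U_h,V_h\}.$$

By (7) and $h_e<\Pi$, a large constant $C_0$ makes every $V_h\le-R$. With $c_0=\min\{1,w_+c'\}$, we obtain

$$Y_0\ge-C_0R,\qquad Y_h\le-c_0R\ \ (h<k),\qquad Y_k=0. \tag{8}$$

An increment of a maximum lies between the increments of its two arguments. Therefore $Y_{h+1}-Y_h=w_h\alpha_e(h)R_h$ for some $w_h\in[w_-,w_+]$.

Let $Y(t)$ move linearly from $Y_h$ to $Y_{h+1}$ during rest $h$ and stay constant during switches. Start the mover at $Z=Y_0-2\Lambda$, and define her tracking error as $X=Z-(Y(t)-2\Lambda)$.

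**Step 4: The schedule and the waiting movers.** All frames are full, except possibly those of waiting movers during rests. By (5), a full frame and a short frame in rest $h$ change $X$ by

$$s(1-w_h)\alpha_e(h)+O(1/N)\qquad\text{and}\qquad s(\kappa-w_h)\alpha_e(h)+O(1/N),$$

respectively. These changes have opposite signs, and their absolute values are at least a constant $c_1>0$. Within a frame, $X$ moves by at most $C_1=2sA$.

At the start of each frame, choose the option whose sign is opposite to that of $X$, or either option if $X=0$. PR is deterministic, so this rule defines a fixed schedule. Each frame either reduces $|X|$ by at least $c_1$ or ends with $|X|\le C_1$. We will choose $R$ so that

$$R/2\ge s(AM/c_1+1),\qquad c_0R/2\ge AM. \tag{9}$$

Suppose a rest starts with $|X|\le C_1+AM$, as rest 0 does. Then $|X|\le2C_1+AM$ throughout the rest, $|X|\le2C_1$ in its second half, and $|X|\le C_1$ at its end. The next switch adds at most $AM$, so the supposition holds again.

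By (8), $Y(t)\le-c_0R/2$ in the first half of each rest and in the switches of earlier groups. Also $Y(t)\le0$ always. Together with (9), this gives $Z\le-2\Lambda+2C_1\le-\Lambda$ for waiting movers. Each mover enters her own switch with $Z\ge-2\Lambda-C_1\ge-3\Lambda$.

**Step 5: The switches.** During switch $k$, define for the movers of group $k$

$$\psi_e=\log\big(1+\exp(-Z_e/P)\big),\qquad \Psi=\sum_{e\in E_k}f_e\psi_e.$$

By Step 4, initially $\Psi=O(\log N)$, with a constant independent of $M$ and $R$. In one round,

$$\Delta\psi_e=\log\big(1+\lambda_e(\exp(-\Delta Z_e/P)-1)\big)\le\lambda_e\Big(-\frac{\Delta Z_e}P+\frac{A^2}{P^2}\Big).$$

Multiply by $f_e$, sum, and use (6):

$$\Delta\Psi\le-\frac1P\Big(\|\xi\|_2^2+\sum_{e\in E_k}f_e\lambda_e\big(\alpha_e(k)-O(1/N)\big)\Big).$$

Condition (W2) gives $\alpha_e(k)>0$, and $\lambda_e=1-\exp(-\psi_e)\ge\frac12\min\{1,\psi_e\}$. Hence $\Delta\Psi\le-(c_2/P)\min\{1,\Psi\}$ for a constant $c_2>0$.

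For a suitable $M=O(P\log N)=O(\Lambda)$, the switch therefore ends with every $\psi_e\le N^{-2}/2$. This implies $\exp(-Z_e/P)\le N^{-2}$, that is, $Z_e\ge\Lambda$. Having fixed $M$, we take $R$ to be a constant multiple of $\Lambda$ that satisfies (9).

**Step 6: The finished movers.** A finished mover of group $k$ is always active. By (5), (7) and (9), her state at the end of rest $k'\ge k$ is at least

$$\Lambda+\sum_{h=k}^{k'}\big(\alpha_e(h)-O(1/N)\big)R_h-(k'-k)AM\ \ge\ \Lambda+AM.$$

So $Z\ge\Lambda$ throughout the following switch. Within a rest, the lower bound obtained from (5) is affine in time and is at least $\Lambda$ at both ends. This completes the induction for (4).

**Step 7: Data size and error.** By (8), every initial log-ratio $Z/P$ has absolute value $O(\log N)$. Hence $\mu\ge n^{-O(1)}$ after normalization. The phases last at least $r^{N\Pi}=2^{\Omega(n)}$ rounds.

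In each of these rounds, groups $N\Pi+1,\dots,2N\Pi$ are waiting and all prices are $P+O(1)$. Each mover in these groups holds at least $f_e/(2P)$ of her source good and has utility at most $2f_e/P$.

Take $f_e/(2P)$ of the source good from each of them, and give her the same amount of her destination good. These groups make up whole periods, so (W1) shows that the new allocation is feasible. Each such mover's utility grows by a factor of at least $1+\theta_e/(4P)$, and no other utility changes. Since equilibrium allocations maximize Nash welfare,

$$W\ge N\sum_{k=1}^{\Pi}\sum_{e\in E_k}\frac{f_e}{mP}\log\Big(1+\frac{\theta_e}{4P}\Big)=\Omega(1/n).\qquad∎$$

**Proof of Theorem 4.1 and Corollary 4.3.** Apply Lemma B.4 to the wheel of Lemma B.3, with $s'=s-1$. Absences then occur only in the first round of a frame, which gives Case 3. For three goods, use Lemma B.2 with $s=20$ and $s'=1$.

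Appending zero coordinates to a wheel gives a wheel on more goods. This proves the lower bound of the corollary, and Theorem 4.2(a) gives its upper bound. ∎

## C Convergence Analysis for PR

We first show that prices cannot move far unless the potential drops, however long the time interval.

**Lemma C.1.** Let $\gamma\in(0,1]$. Suppose $\varphi$ drops by at most $\delta=\mu^2\gamma^2/5$ over an interval $I_0$ of rounds. Then each $\log p_j$ varies by at most $Q^{m-1}\gamma$ over $I_0$.

*Proof.* By Lemma A.1 and Pinsker's inequality, one round changes each log-price by at most $\sqrt{2\delta}/\mu\le\gamma$.

For an active buyer,

$$b'_{ij}-b_{ij}=\sum_lF_{ijl},\qquad F_{ijl}=\frac{b_{ij}b_{il}}{B_i}(\rho_{ij}-\rho_{il})=-F_{ilj}.$$

If $|g_{ij}-g_{il}|\ge\gamma$, then

$$|\rho_{ij}-\rho_{il}|\le\coth(\gamma/4)\,(\sqrt{\rho_{ij}}-\sqrt{\rho_{il}})^2\le\frac5\gamma(\sqrt{\rho_{ij}}-\sqrt{\rho_{il}})^2.$$

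A variance is at most the mean squared distance from 1, so

$$\sum_{j<l}\frac{b_{ij}b_{il}}{B_i}(\sqrt{\rho_{ij}}-\sqrt{\rho_{il}})^2\le\sum_j\Big(\sqrt{b'_{ij}}-\sqrt{b_{ij}}\Big)^2\le\mathrm{KL}(b_i\|b_i').$$

By Lemma A.1(c), the flows with $j<l$ and $|g_{ij}-g_{il}|\ge\gamma$ have total absolute value at most $5\delta/\gamma$ over $I_0$.

Define the *slack* of two goods $j,l$ as the minimum of $|g_{ij}-g_{il}|$ over buyers who value both, or $\infty$ if there are none. Call a nonempty set $S$ of goods *closed* on an interval $I\subseteq I_0$ if all pairs in $S\times S^c$ have slack at least $\gamma$ throughout $I$. Flows inside $S$ cancel. Hence, for a closed set, $\log\sum_{j\in S}p_j$ varies over $I$ by at most $5\delta/(\gamma\mu)\le\gamma$.

We claim that if $S$ is closed on $I$, then each log-price in $S$ varies over $I$ by at most $Q^{|S|-1}\gamma$. The set of all goods is closed, so the claim proves the lemma. We argue by induction on $|S|$. The case $|S|=1$ has just been shown.

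Let $|S|\ge2$ and $\omega=Q^{|S|-2}\gamma$. Suppose that, for some $j\in S$, the value of $\log p_j$ is larger by more than $Q\omega$ at one time of $I$ than at another. For the same two times, the corresponding difference is at most $\gamma$ for some $l\in S$. Thus $\log(p_j/p_l)$ spans an interval of length more than $(Q-1)\omega$, in steps of at most $2\gamma$.

Whenever $j$ and $l$ are joined by a path of pairs with slack below $5\omega$, the number $\log(p_j/p_l)$ is within $5m\omega$ of a sum of log valuation ratios along a simple path. There are at most $(mn)^{m-1}$ such sums. Their neighborhoods of radius $5m\omega+\gamma$ have total length at most

$$2(5m+1)(mn)^{m-1}\omega\le(Q-1)\omega.$$

They cannot cover the spanned interval, so at some time $t_0\in I$ no such path exists. At that time, $S$ splits into nonempty sets $S_1,S_2$ with all slacks between them at least $5\omega$.

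Let $I'\subseteq I$ be the maximal interval around $t_0$ on which all log-prices in $S$ stay within $2\omega$ of their values at $t_0$. On $I'$, the slacks between $S_1$ and $S_2$ are at least $\omega\ge\gamma$, so both sets are closed. By induction, their log-prices vary over $I'$ by at most $\omega$. One more round adds at most $\gamma\le\omega$, so maximality forces $I'=I$. This contradicts the choice of $j$. ∎

**Proof of Theorem 4.2(a).** Let $\gamma=\varepsilon/(4Q^m)$, $\delta=\mu^2\gamma^2/5$, and

$$K=1+\tau_{\max}\lceil28L/\varepsilon\rceil\le31\tau_{\max}L/\varepsilon.$$

The total drop of $\varphi$ is at most $2H\le J\delta$. Hence it drops by at most $\delta$ on $[t,Kt]$ for some $t\in\{1,K,\dots,K^{J-1}\}$. By Lemma C.1, every log-price varies by at most $\varepsilon/4$ on this interval.

Fix a buyer $i$, and let $l$ maximize $g_{il}$ at time $Kt$. Call $j$ *bad* if $g_{il}-g_{ij}\ge3\varepsilon/4$ at that time. By Lemma A.1(a), at time $t$ we have

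$$\log(b_{ij}/b_{il})\le H+2Ht\le3Lt.$$

For bad $j$, each activation in $[t,Kt)$ lowers this log-ratio by at least $\varepsilon/4$, and there are at least $28Lt/\varepsilon$ activations. So $b_{ij}\le B_i\exp(-4L)=B_i(\mu\varepsilon)^4$ at time $Kt$. Lemma A.1(b) gives

$$G^{(Kt)}\le\frac{3\varepsilon}4+2Hm(\mu\varepsilon)^4\le\frac{3\varepsilon}4+2H\mu^3\varepsilon\le\varepsilon,$$

where we used $m\le1/\mu$ and $\mu\le1/2$. Since $G$ is nonincreasing and $Kt\le K^J$, the result follows. ∎

**Proof of Theorem 4.2(b).** Let one epoch take $b$ to $b'$, and use primes for quantities at its end. Put $D=\mathrm{KL}(b^*\|b)$ and $\delta=G-G'$. Each buyer moves once, so Lemma A.1(c) gives

$$\delta\ge\mathrm{KL}(b\|b')\ge\tfrac12\|b-b'\|_1^2.$$

The log-prices at any buyer's last-selection time thus differ from the final ones by at most $\sqrt{2\delta}/\mu$. Substituting them into Lemma A.1(b) and using (1),

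$$G'\le\sum(b^*_{ij}-b'_{ij})\log\frac{b'_{ij}}{b_{ij}}+\frac{2\sqrt{2\delta}}\mu\le D-D'+\frac G2+\frac4{\mu^2}\log\frac G{G'}.$$

The second inequality uses AM–GM and $\delta/G\le\log(G/G')$. We may assume $G'>0$, since otherwise there is nothing to prove.

Sum over $E$ epochs. Initially $D\le H$ and $G\le2H$, and $G$ is nonincreasing. The final gap $G_E$ therefore satisfies

$$E\,G_E\le4H+8\mu^{-2}\log(2H/G_E).$$

For the stated number of epochs, this rules out $G_E>\varepsilon$. ∎

## D Convergence Analysis for the PR-SUM Family

Keep the definition of $\rho_{ij}$ from (1), and put $r_i^{(t)}=\sum_jb^*_{ij}\log\rho_{ij}^{(t)}$. On the support of $b^*$ we have $\rho_{ij}=p_j^*u_i^*/(p_ju_i)$. Hence, as in Zhang (2011),

$$\sum_ir_i^{(t)}=\Gamma^{(t)}. \tag{10}$$

**Lemma D.1.** Suppose bid $b_i$ stands during an interval $I$ of $h\le w$ rounds. Let $\tilde b_{ij}\propto b_{ij}\prod_{t\in I}(v_{ij}/p_j^{(t)})^{1/w}$, scaled to sum to $B_i$. Then

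$$\sum_{t\in I}r_i^{(t)}\le w\big(\mathrm{KL}(b_i^*\|b_i)-\mathrm{KL}(b_i^*\|\tilde b_i)\big).$$

*Proof.* Factors independent of $j$ cancel in the scaling, so $\tilde b_{ij}=\zeta^{-1}b_{ij}\prod_{t\in I}(\rho^{(t)}_{ij})^{1/w}$ for some $\zeta>0$. Because $b_i$ is the standing bid, $\sum_jb_{ij}\rho_{ij}^{(t)}=B_i$ for every $t\in I$. Weighted AM–GM gives

$$\zeta\le\sum_j\frac{b_{ij}}{B_i}\Big(1-\frac hw+\frac1w\sum_{t\in I}\rho_{ij}^{(t)}\Big)=1.$$

The right side of the lemma equals $\sum_{t\in I}r_i^{(t)}-wB_i\log\zeta$, which proves it. ∎

**Proof of Theorem 4.4.** Fix $i$. Let $b^0,\dots,b^K$ be her bids that stand during rounds $0,\dots,T-1$, so that $K<T$. Close the last interval with a fictitious update in round $T-1$, producing $b^{K+1}$. Let $w_k$ be the weight used in the update from $b^k$, and let $D_k=\mathrm{KL}(b_i^*\|b^k)\ge0$. Note that $D_0\le B_iH$.

For PR-SUM-B, every $w_k$ equals $\tau_i$. Lemma D.1 telescopes to $\sum_{t<T}r_i^{(t)}\le\tau_iD_0$.

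For PR-SUM, the weights are nondecreasing and at most $\tau_i$. Let $\gamma_k=(k+2)^{-2}$. The mixing step gives $b^k\ge(k+1)^{-2}b^0$, so

$$D_k\le D_0+2B_i\log T\qquad\text{for }k\le K.$$

Mixing raises the divergence by at most $-B_i\log(1-\gamma_k)$, and $\prod_{k\ge0}(1-\gamma_k)=1/2$. With $w_{-1}=0$, Lemma D.1 and summation by parts yield

$$\sum_{t<T}r_i^{(t)}\le\sum_{k=0}^K(w_k-w_{k-1})D_k+\tau_iB_i\log2\le\tau_iB_i\big(H+\log(2T^2)\big).$$

Summing either bound over $i$ and applying (10) completes the proof. ∎
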